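# Linear State Reduction Is Nearly Memory-Optimal for Every Gaussian Input Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The recurrent memory of a state space model (SSM) can be reduced by eliminating states, by quantizing them, or by replacing the recurrence with a nonlinear one. We ask how much any such method can gain from knowing the input law. For a linear system whose output depends on inputs up to lag $\tau$, we answer this up to logarithmic factors for every centered Gaussian input law, including correlated, nonstationary and singular ones. A convex program gives a lower bound on the mean-square error of all machines that carry $b$ bits between steps. Its solution can be rounded to a time-varying linear SSM with $O(\varepsilon^{-1}b\log^2 2\tau)$ states whose error is at most $1+\varepsilon$ times the bound. With modular arithmetic, $O(\log(2\tau b/\varepsilon))$ bits per state suffice. The constants do not depend on the system, the stream length or the conditioning of the input covariance. We also give a closed form, computed by Kalman filtering, that loses a further logarithmic factor in the error.

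## 1 Introduction

In autoregressive inference, every stream served by an SSM carries its own state. POISE (Anonymous, 2026) shrinks this state by balancing against the state covariance induced by the deployment inputs. It bounds the error of its own truncation and compares the resulting memory empirically with quantized caches. This leaves open whether a different use of the same memory could do far better on the same inputs.

The difficulty is correlation over time. With independent inputs, what a machine forgets is lost for good. With correlated inputs, later inputs can restore forgotten information, and they can decode a stored value that is useless by itself. Whitening does not remove the difficulty, because it needs memory too. Repeated inputs are a singular Gaussian law, so the problem also contains multi-pass streaming.

We show that for Gaussian inputs, input-aware linear reduction is nevertheless nearly optimal among all recurrent architectures. There are three results.

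**(a) A convex characterization of memory.** A log-determinant program bounds the error of every $b$-bit machine from below. A finite-state machine comes within $1+\varepsilon$ of the bound with memory larger by $1/\varepsilon$ and logarithmic factors (Theorem 1(i), (iii)).

**(b) Linearization.** Every $b$-bit machine, whether selective, quantized or otherwise nonlinear, is matched within $1+\varepsilon$ by a time-varying linear SSM of order $O(\varepsilon^{-1}b\log^2 2\tau)$ (Theorem 1(ii)). For stationary problems this SSM can be taken periodic (Corollary 1).

**(c) A closed form.** If a factor $O(\log 2\tau)$ in the error is acceptable, Kalman prediction covariances replace the program (Theorem 2).

## 2 Related work

**Reduction and quantization.** Balanced truncation and its weighted forms (Moore, 1981; Enns, 1984; Anonymous, 2026) analyze particular linear reductions. Mullis & Roberts (1976) optimize roundoff noise over linear realizations, and Nazari et al. (2026) study state quantization in recurrent language models. Song (2026) determines the linear state complexity of power-law memory. Andersson & Yehudayoff (2025) prove space lower bounds for online convolution with continuous operations. We allow approximation and arbitrary update maps.

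**Streaming lower bounds.** Braverman et al. (2020; 2024) bound the memory needed to sum independent coins, in one pass and in several. Their information measures are built on product distributions. Wu et al. (2026) study memory in Gaussian mean estimation. Li et al. (2014) convert turnstile algorithms to linear sketches, assuming correctness on all sufficiently long streams. Our conversion assumes accuracy under one given law. We know of no earlier characterization that covers all Gaussian laws.

**Coding with side information.** At a single time, our information constraint is a rate constraint with nested side information, of the kind studied by Wyner & Ziv (1976) and Heegard & Berger (1985). A recurrent machine is a long cascade of such problems; Cuff et al. (2009) give bounds for two stages. Tanaka et al. (2017) use log-determinant programming for sequential Gaussian coding, where communication is limited but memory is not. Our main step is to round the constraints at all times into one recursion.

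**Borrowed tools.** We use dyadic merging (Bentley & Saxe, 1980), determinant potentials as in online row sampling (Cohen et al., 2016), and subtractive dither (Schuchman, 1964). Modular encoding goes back to Körner & Marton (1979); see also Ordentlich et al. (2018). Theorem 2 uses a discrete form of the relation between information and filtering error (Duncan, 1970).

## 3 The memory of an SSM under its input law

### 3.1 Setting

Let $u_0,\dots,u_{T-1}\in\mathbb R^m$ be jointly Gaussian and centered, with an arbitrary covariance. Let $\tau$ be a power of two, put $L:=1+\log_2\tau$, and consider outputs
$$y_t=\sum_{i=(t-\tau)_+}^{t}H_{t,i}u_i\in\mathbb R^p .$$
Every linear SSM started from rest has this form for some $\tau<2T$. Several systems with jointly Gaussian inputs and one shared budget can be stacked into a single system.

A **$b$-bit machine**, for an integer $b\ge1$, has a memory $\mu_t\in\{1,\dots,2^b\}$ with $\mu_0$ fixed, and
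$$\mu_{t+1}=F_t(\mu_t,u_t,\omega),\qquad \hat y_t=G_t(\mu_t,u_t,\omega).$$
The maps are arbitrary measurable functions, and the seed $\omega$ is independent of $u$. Only the memory carried between steps is counted. The maps themselves and the arithmetic within a step are free.

The **distortion** is $\frac1T\sum_t\mathbb E\|y_t-\hat y_t\|^2$. Let $D^*(b)$ be its infimum over $b$-bit machines.

A **linear model of order $r$** has a state $\hat x_t\in\mathbb R^r$ with $\hat x_0=0$, and
$$\hat x_{t+1}=A_t\hat x_t+B_tu_t,\qquad \hat y_t=C_t\hat x_t+D_tu_t .$$

Throughout, $C$ denotes absolute constants.

### 3.2 A convex characterization

Let $\mathcal H$ be the span of all input coordinates, with norm $|f|^2=\mathbb Ef^2$. For $0\le s\le t<T$, let $\mathcal U_{s,t}$ be the span of the coordinates of $u_s,\dots,u_t$. Put
$$\mathcal U_{s,T}:=\mathcal H,\qquad \mathcal N_{s,t}:=\mathcal U_{s,t+1}\ominus\mathcal U_{s,t}.$$
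Determinants of quadratic forms are taken in orthonormal bases and equal $1$ on the zero space. For a random vector $y$, $K(y)$ means the sum of the form $K$ over its coordinates.

The variables of the program are quadratic forms $K_{s,t}$ on $\mathcal H$. The value $K_{s,t}(f)$ represents the error in estimating $f$ from $\mu_s,u_s,\dots,u_t$. Define
$$V(b):=\min\ \frac1T\sum_{t<T}K_{t,t}(y_t)$$
subject to the following, for all indices in range:
$$0\le K_{s,t}(f)\le \operatorname{dist}(f,\mathcal U_{s,t})^2\quad\text{for all } f\in\mathcal H,\tag{1}$$
$$K_{s,t+1}\preceq K_{s,t},\qquad K_{s,t}\preceq K_{s+1,t},\tag{2}$$
$$-\frac12\sum_{t=s}^{T-1}\log_2\det\big(K_{s,t}|_{\mathcal N_{s,t}}\big)\le b.\tag{3}$$
The program has $O(T^2)$ matrix variables of size at most $mT$. Its feasible set is convex and compact, and it contains the upper bounds in (1).

**Theorem 1 (Memory under an arbitrary Gaussian law).** *In the setting of §3.1, let $b\ge1$ and $0<\varepsilon\le1$.*

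*(i) Every $b$-bit machine has distortion at least $V(b)$.*

*(ii) There is a linear model of order at most $6bL(L+1)/\varepsilon$ with distortion at most $(1+\varepsilon)V(b)$.*

*(iii) There is a deterministic machine with at most $C\varepsilon^{-1}bL^2\log(2\tau b/\varepsilon)$ bits and distortion at most $(1+\varepsilon)V(b)$.*

### 3.3 A closed form

For $0\le s<T$, let $k(s)$ be the largest power of two that divides $s$ and is at most $\tau$. Define the window $W_s:=[s,s+k(s))\cap[0,T)$.

Consider an observer who starts at time $s$ with no memory but receives the noisy outputs $z_t=y_t+\sqrt\sigma\,n_t$, where the $n_t$ are independent standard Gaussian vectors. Put
$$\Pi_{s,t}(\sigma):=\operatorname{Cov}(y_t\mid u_s,\dots,u_t,\ z_s,\dots,z_{t-1}),$$
$$I_s(\sigma):=\frac12\sum_{t\in W_s}\log_2\det\big(I+\Pi_{s,t}(\sigma)/\sigma\big).$$
If $I_s\equiv0$, set $\sigma_s=0$. Otherwise choose $\sigma_s>0$ with $I_s(\sigma_s)=2b$; Appendix A.5 shows that this is possible.

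**Theorem 2 (Closed form).** *In the setting of §3.1, let $E(b):=\frac bT\sum_s\sigma_s$. Every $b$-bit machine has distortion at least $E(b)/L$. Distortion at most $20E(b)$ is attained by a linear model of order at most $CbL^2$, and by a deterministic machine with at most $CbL^2\log(2\tau b)$ bits.*

## 4 From the convex program to a reduced model

### 4.1 A potential for missing information

For a form $0\le K\le|\cdot|^2$ and a subspace $\mathcal S$, define
$$K(f\mid\mathcal S):=\min_{a\in\mathcal S}K(f-a),\qquad \varphi(K,\mathcal S):=-\ln\det\big(K(\cdot\mid\mathcal S)|_{\mathcal S^\perp}\big)\ge0 .$$
The potential $\varphi$ measures the information recorded by $K$ that is missing from $\mathcal S$.

Call a family $(K_{s,t})_{t\in W_s}$ **$J$-admissible** if it satisfies (1), is nonincreasing in $t$, has every $\varphi(K_{s,t},\mathcal U_{s,t})$ finite, and for every $s$ satisfies
$$\varphi(K_{s,s},\mathcal U_{s,s})+\sum_{t\in W_s,\ t>s}\big[\varphi(K_{s,t},\mathcal U_{s,t})-\varphi(K_{s,t-1},\mathcal U_{s,t})\big]\le J.\tag{4}$$

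### 4.2 Algorithm

Treat each time $s$ as a node. It is a root if $k(s)=\tau$. Otherwise its parent is $s-k(s)$, whose window contains $W_s$.

Node $s$ maintains a space $\mathcal S_{s,t}$, spanned by the inputs since time $s$ and by a few scalar *messages*. Its source space is
$$\mathcal A_{s,t}:=\begin{cases}\mathcal U_{(s-\tau)_+,\,t}&\text{if $s$ is a root},\\ \mathcal S_{s-k(s),\,t}&\text{otherwise.}\end{cases}$$

Rounding noise is built into the design. Enlarge $\mathcal H$ by sufficiently many orthonormal noise coordinates. Extend every form by $K(f+w):=K(f)+|w|^2$ for $f\in\mathcal H$ and $w\perp\mathcal H$. This preserves (1), (2) and (4).

**Algorithm 1: Selection of messages**

**Require:** a $J$-admissible family and a threshold $0<\gamma<1$.

For $s=0,\dots,T-1$, set $\mathcal S\leftarrow\{0\}$. Then, for $t\in W_s$ in increasing order:

1. Set $\mathcal S\leftarrow\mathcal S+\mathcal U_{s,t}$.
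2. While some unit vector $q\in(\mathcal A_{s,t}+\mathcal S)\ominus\mathcal S$ has $K_{s,t}(q\mid\mathcal S)<1-\gamma$, take an unused noise coordinate $w$ and add the message $g:=q+w$ to $\mathcal S$. Its *release time* is $t$.
3. Set $\mathcal S_{s,t}\leftarrow\mathcal S$.

The test in step 2 is an eigenvalue computation.

**Proposition 1 (Size).** *Every feasible point of (1)–(3) is $(2b\ln2)$-admissible. For a $J$-admissible family, each node creates at most $2J/\gamma$ messages.*

**Proposition 2 (Error).** *Let $s_0<\dots<s_h=t$ be the path from a root to node $t$, so that $h+1\le L$. For $f\in\mathcal U_{(t-\tau)_+,t}$, let $e$ be $f$ minus its projection on $\mathcal S_{t,t}$.*

*(i) If (2) holds, then $(1-L\gamma)|e|^2\le K_{t,t}(f)$.*

*(ii) For any admissible family and $\gamma=1/(8L)$, we have $|e|^2\le6\sum_jK_{s_j,t}(f)$.*

**Proposition 3 (Realization).** *Suppose each node creates at most $\nu$ messages, where $\nu\ge1$.*

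*(i) There is a linear recursion of order at most $(L+1)\nu$ from which each $f$ as above has a linear readout with root-mean-square error at most $|e|$.*

*(ii) For $0<\eta\le1$, put $\Lambda:=C\sqrt{J+\ln(2\nu L/\eta)}$. There is a randomized machine with at most $(L+1)\nu$ registers, each of $O(\log(2\tau\Lambda))$ bits, from which each such $f$ has a readout with root-mean-square error at most $|e|+\eta\sqrt{K_{t,t}(f)}$.*

Algorithm 1 does not use the outputs $y_t$. Applied to the forms of a given machine, it yields one linear recursion that matches that machine at every time and on every linear function of the inputs up to lag $\tau$.

## 5 Consequences and limits

### 5.1 Unbounded streams and calibration

**Corollary 1 (Stationary inputs).** *Let $u$ be a centered stationary Gaussian process with any spectrum, and let $y_t=\sum_{i=0}^\tau H_iu_{t-i}$. Suppose the distortion of a $b$-bit machine has lower limit $D$ as $T\to\infty$. For $0<\varepsilon\le1$, limiting distortion at most $(1+\varepsilon)D$ is attained by a $\tau$-periodic linear model of order at most $CbL^2/\varepsilon$. It is also attained by a deterministic, time-invariant machine with at most $C\varepsilon^{-1}bL^2\log(2\tau b/\varepsilon)$ bits.*

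For a stable system with infinite impulse response, suppose that truncation at lag $\tau$ changes the output by $\delta$ in root mean square. The triangle inequality then gives root-mean-square error at most $\sqrt{1+\varepsilon}\,(\sqrt D+\delta)+\delta$.

**Corollary 2 (Calibration).** *Let $\Sigma$ be the second-moment matrix of the whole input sequence, and suppose $(1-\eta)\Sigma\preceq\widehat\Sigma\preceq(1+\eta)\Sigma$ with $0\le\eta<1$. Design the model of Theorem 1(ii) for $N(0,\widehat\Sigma)$. On every input law with second moments $\Sigma$, its distortion is at most*
$$(1+\varepsilon)\,\frac{1+\eta}{1-\eta}\,D^*_{N(0,\Sigma)}(b).$$

### 5.2 Examples

**The state covariance does not determine the memory.** Let $y_t=u_{t-n}$, and let $u$ repeat $n$ independent standard Gaussians periodically. The weighted singular values of POISE have squares $1-i/T$ for $1\le i\le n$. Its spectral tail at order $r$ is therefore at least $(n-r)/2$ when $T\ge2n$. Yet $y_t=u_t$ for $t\ge n$, so no memory is needed.

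**Whitening changes the problem.** Let $u_0,w\in\mathbb R^n$ be independent standard Gaussians, and put $u_1=u_0+\delta w$ and $y_1=w$. On the whitened inputs $(u_0,w)$, no memory is needed. On $(u_0,u_1)$, constraint (3) and the arithmetic–geometric mean inequality force an error of at least $n4^{-b/n}/(1+\delta^2)$ at time 1. Here $u_0$ matters at resolution $\delta$, but the bit count in Theorem 1(iii) does not depend on $\delta$.

**Linearization needs an assumption on the law.** Let $u_0$ be uniform on $\{\pm\sqrt n\,e_i\}_{i\le n}$, with $u_1=0$ and $y_1=u_0$. Then $\lceil\log_2 2n\rceil$ bits give zero error. Every linear model of order $r$ has error at least $n-r$ at time 1.

One logarithmic factor in Theorem 1(iii) is necessary. The following is a Gaussian version of the coin-problem bound of Braverman et al. (2020).

**Proposition 4.** *Let the $u_t$ be independent standard Gaussian scalars, let $y_t=\sum_{i\le t}u_i$, and let $T=\tau\ge64$. Every machine with distortion at most $2V(5)$ has at least $\lfloor\log_{16}(\tau/4)\rfloor$ bits.*

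## 6 Conclusion

For linear systems on Gaussian inputs, a convex program determines the memory–error tradeoff up to logarithmic factors, and input-aware linear reduction attains it up to such factors. Three limits remain. The reduced model is time-varying, and we have not shown that it can be made time-invariant. For fixed $b$ and $\varepsilon$, the worst-case overhead in bits is only located between $\log\tau$ and $\log^3\tau$. Selective SSMs are covered as competitors, but not as the systems being compressed.

## References

- J. D. Andersson and A. Yehudayoff. On the space complexity of online convolution. arXiv:2505.00181, 2025.
- Anonymous. POISE: Post-training input-aware state elimination for deep state space models. Under review, 2026.
- J. L. Bentley and J. B. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
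- M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.
- M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016.
- P. Cuff, H.-I. Su, and A. El Gamal. Cascade multiterminal source coding. *ISIT*, 2009.
- T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.
- D. F. Enns. Model reduction with balanced realizations. *CDC*, 1984.
- C. Heegard and T. Berger. Rate distortion when side information may be absent. *IEEE Trans. Inf. Theory*, 1985.
- J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.
- Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
- B. C. Moore. Principal component analysis in linear systems. *IEEE Trans. Autom. Control*, 1981.
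- C. T. Mullis and R. A. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. *IEEE Trans. Circuits Syst.*, 1976.
- P. Nazari, N. Tumma, D. Rus, and T. K. Rusch. Quantizing recurrent language models is easier than you think. arXiv:2611.01864, 2026.
- O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer, and G. W. Wornell. A modulo-based architecture for analog-to-digital conversion. *IEEE J. Sel. Top. Signal Process.*, 2018.
- L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.*, 1964.
- Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
- T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter. Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. *IEEE Trans. Autom. Control*, 2017.
- Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
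- A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.

## A Proofs

Write $u_{s:t}$ for $(u_s,\dots,u_t)$.

### A.1 Proof of Proposition 1

*Two properties of the potential.* Let $\mathcal U\subset\mathcal S$. In the splitting $\mathcal U^\perp=(\mathcal S\ominus\mathcal U)\oplus\mathcal S^\perp$, the form $K(\cdot\mid\mathcal S)$ is a Schur complement of $K(\cdot\mid\mathcal U)$. Hence
$$\varphi(K,\mathcal U)=-\ln\det\big(K(\cdot\mid\mathcal U)|_{\mathcal S\ominus\mathcal U}\big)+\varphi(K,\mathcal S).\tag{5}$$
The first term on the right is nonnegative, so enlarging the subspace cannot increase $\varphi$. That term also grows when $K$ decreases. Thus, if $K'\preceq K$ and $\varphi(K',\mathcal U)<\infty$,
$$\varphi(K',\mathcal S)-\varphi(K,\mathcal S)\le\varphi(K',\mathcal U)-\varphi(K,\mathcal U).\tag{6}$$

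*Admissibility.* Fix $s$ and omit it from the notation. Since $K_t$ vanishes on $\mathcal U_t$, equation (5) gives
$$\varphi(K_t,\mathcal U_t)-\varphi(K_t,\mathcal U_{t+1})=-\ln\det(K_t|_{\mathcal N_t}).$$
We have $\varphi(K_{T-1},\mathcal U_T)=0$ and $\varphi(K_t,\mathcal U_{t+1})\le\varphi(K_{t+1},\mathcal U_{t+1})$. Backward induction and (3) therefore show that all these potentials are finite. Summing over $t$ and using (3),
$$\varphi(K_s,\mathcal U_s)+\sum_{t=s+1}^{T-1}\big[\varphi(K_t,\mathcal U_t)-\varphi(K_{t-1},\mathcal U_t)\big]\le2b\ln2 .$$
Each bracket is nonnegative, so (4) follows.

*The count.* Follow $\varphi(K_t,\mathcal S)$ during the work of node $s$. It starts at $\varphi(K_s,\mathcal U_s)$. Adding inputs does not increase it. By (6), replacing $K_{t-1}$ with $K_t$ then increases it by at most the corresponding bracket in (4).

When a message is added, $g/\sqrt2$ is a unit vector orthogonal to $\mathcal S$. Since $w$ is unused,
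$$K_t(g/\sqrt2\mid\mathcal S)=\tfrac12\big(K_t(q\mid\mathcal S)+1\big)<1-\gamma/2 .$$
By (5), the potential falls by more than $\gamma/2$. It is always nonnegative, so there are at most $2J/\gamma$ messages. ∎

### A.2 Proof of Proposition 2

Put $K_j:=K_{s_j,t}$, $\mathcal S_j:=\mathcal S_{s_j,t}$ and $\mathcal S_{-1}:=\mathcal A_{s_0,t}$. Then $f\in\mathcal S_{-1}$. Let $\mathcal W_j$ be the span of the noise coordinates used by node $s_j$ up to time $t$. Induction over its messages gives
$$\mathcal S_{j-1}+\mathcal S_j=\mathcal S_{j-1}\oplus\mathcal W_j .$$
Define
$$\mathcal T_j:=\mathcal S_j\oplus\bigoplus_{i>j}\mathcal W_i,\qquad \mathcal Q_j:=(\mathcal S_{j-1}+\mathcal S_j)\ominus\mathcal S_j .$$
Then $\mathcal T_{j-1}=\mathcal T_j\oplus\mathcal Q_j$ and $\mathcal T_h=\mathcal S_h$. Consequently
$$e=q_0+\dots+q_h,\qquad q_j\in\mathcal Q_j,$$
with orthogonal summands. The stopping rule of Algorithm 1 says that
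$$K_j(q_j\mid\mathcal S_j)\ge(1-\gamma)|q_j|^2.\tag{7}$$
Let $\Gamma_j(x):=|x|^2-K_j(x\mid\mathcal S_j)$. This is a quadratic form with $0\le\Gamma_j\le|\cdot|^2$, so $\sqrt{\Gamma_j}$ is a seminorm.

*Part (i).* We have $K_h\succeq K_j$ and $\mathcal S_h\subset\mathcal T_j$. Therefore
$$K_h(q_j\mid\mathcal S_h)\ge K_j(q_j\mid\mathcal T_j)=K_j(q_j\mid\mathcal S_j).$$
The equality holds because the noise coordinates of deeper nodes occur in neither $q_j$ nor $\mathcal S_j$. By (7), $\Gamma_h(q_j)\le\gamma|q_j|^2$ for every $j$. Hence
$$\Gamma_h(e)\le\gamma\Big(\sum_j|q_j|\Big)^2\le L\gamma|e|^2 .$$
Finally, $|e|^2-\Gamma_h(e)=K_h(f\mid\mathcal S_h)\le K_h(f)$.

*Part (ii).* Put $e_j:=q_0+\dots+q_j$ and $e_{-1}:=0$. Since $f$ has no noise component, its projection on $\mathcal T_j$ lies in $\mathcal S_j$. Thus $f-e_j\in\mathcal S_j$. Using (7) and $\gamma\le1/4$,
$$\begin{aligned}K_j(f)&\ge|e_j|^2-\Gamma_j(e_j)\\&\ge|e_{j-1}|^2+|q_j|^2-\big(|e_{j-1}|+\sqrt\gamma\,|q_j|\big)^2\\&\ge\tfrac12|q_j|^2-4\gamma|e_{j-1}|^2 .\end{aligned}$$
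So $|e_j|^2\le(1+1/L)|e_{j-1}|^2+2K_j(f)$. Iterate, using $(1+1/L)^L<3$. ∎

### A.3 Proof of Proposition 3

*Registers.* Consider a message $g=q+w$ of node $s$, released at time $t$, and put $a:=(s-k(s))_+$. The vector $q$ is a linear combination of $u_{a:t}$, of the parent's messages released by time $t$, and of earlier messages of node $s$. Write
$$q=\sum_{i=a}^t c_i,$$
where $c_i$ is a linear form in $u_i$ and in those messages released at time $i$.

Give $g$ a register that adds $c_i$ at step $i$. At each step, first complete the messages being released, taking ancestors first and, within a node, the order of creation. Then update all other open registers. Released messages need not be kept. The projection of $f$ on $\mathcal S_{t,t}$ is available at step $t$, because it involves only $u_t$ and messages released at $t$.

A register of node $s$ is carried into step $i$ only if $|i-s|<k(s)$. This permits at most one node for each value $k<\tau$, and at most two roots. So at most $(L+1)\nu$ registers are carried.

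*Part (i).* Use real registers and set every noise coordinate to zero. The recursion is linear. Its error is the $\mathcal H$-component of $e$, which has norm at most $|e|$.

*Part (ii): rounding.* A register receives $N=t-a+1\le2\tau$ additions. Put $\Delta:=\sqrt{12/N}$. For each addition, take from the seed a fresh variable $d_i$, uniform on $[0,1)$, and add the integer $n_i:=\lfloor c_i/\Delta+d_i\rfloor$. At first allow unbounded integers, and release
$$g=\Delta\sum_{i=a}^t\big(n_i-d_i+\tfrac12\big).$$
Conditionally on $u$ and all previously used dithers, the error $\Delta(n_i-d_i+\frac12)-c_i$ is uniform on an interval of length $\Delta$ centered at zero. All these errors are therefore independent of each other and of $u$. Their sum over one register has variance $1$.

These sums realize the noise coordinates of Algorithm 1 exactly. The readout error of this machine thus has norm $|e|$, however large the coefficients in the $c_i$ are.

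*Part (ii): wrapping.* Now store each integer modulo $M:=\lceil2\Lambda/\Delta\rceil$. Release the unique value $\tilde g\in[-M\Delta/2,M\Delta/2)$ consistent with the residue and the dithers. A register takes $O(\log(2\tau\Lambda))$ bits, and always $|\tilde g|\le\Lambda+2$.

The readout at time $t$ depends only on messages of the nodes on the path to $t$. Let $\mathcal B$ be the event that one of these messages, in the unwrapped machine, has absolute value at least $\Lambda$. Outside $\mathcal B$, induction in release order gives $\tilde g=g$ for all of them.

Each message has variance $2$ and is a linear combination of independent centered Gaussian and uniform variables. Hence $\mathbb Ee^{\lambda g}\le e^{\lambda^2}$ and $\mathbb Eg^4\le12$. It follows that
$$\Pr(\mathcal B)\le2\nu Le^{-\Lambda^2/4},\qquad \|\tilde g-g\|_{L^2}\le(\Lambda+4)\Pr(\mathcal B)^{1/4}.$$

The messages in the readout are orthogonal to each other and to $\mathcal U_{t,t}$. Their coefficients therefore have $\ell_1$ norm at most $\sqrt\nu\,\operatorname{dist}(f,\mathcal U_{t,t})$. On $\mathcal U_{t,t}^\perp$, the eigenvalues of $K_{t,t}$ are at most $1$, and by (4) their product is at least $e^{-J}$. Thus
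$$\operatorname{dist}(f,\mathcal U_{t,t})^2\le e^JK_{t,t}(f).\tag{8}$$
Wrapping changes the readout, in $L^2$, by at most
$$\sqrt\nu\,e^{J/2}(\Lambda+4)(2\nu L)^{1/4}e^{-\Lambda^2/16}\sqrt{K_{t,t}(f)} .$$
This is at most $\eta\sqrt{K_{t,t}(f)}$ when the constant in $\Lambda$ is large enough. ∎

### A.4 Proof of Theorem 1

*Part (i).* Given a machine, define
$$K_{s,t}(f):=\mathbb E\operatorname{Var}(f\mid\omega,\mu_s,u_{s:t}).$$
Constraint (1) and the first inequality in (2) are immediate. The second holds because $(\omega,\mu_{s+1},u_{s+1:t})$ is a function of $(\omega,\mu_s,u_{s:t})$.

Let $\xi_t$ list an orthonormal basis of $\mathcal N_{s,t}$. It is a standard Gaussian vector independent of $(\omega,u_{s:t})$. The Gaussian maximum-entropy bound, applied to the error in estimating $\xi_t$, gives
$$I(\mu_s;\xi_t\mid\omega,u_{s:t})\ge-\tfrac12\log_2\det(K_{s,t}|_{\mathcal N_{s,t}}).$$
The pair $(u_{s:t},\xi_t)$ spans $\mathcal U_{s,t+1}$. By the chain rule, the left sides sum to $I(\mu_s;u\mid\omega,u_s)\le b$. This proves (3).

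Finally, $\hat y_t$ is a function of $(\omega,\mu_t,u_t)$, so $\mathbb E\|y_t-\hat y_t\|^2\ge K_{t,t}(y_t)$.

*Part (ii).* Run Algorithm 1 on a minimizer with $\gamma=\varepsilon/(2L)$. By Proposition 1, each node has at most $8bL\ln2/\varepsilon\le6bL/\varepsilon$ messages. Apply Propositions 2(i) and 3(i) to each coordinate of $y_t$, and use $(1-\varepsilon/2)^{-1}\le1+\varepsilon$.

*Part (iii).* Run the same construction with $\varepsilon/3$, and apply Proposition 3(ii) with $\eta=\varepsilon/6$. The distortion is at most
$$\big(\sqrt{1+\varepsilon/3}+\varepsilon/6\big)^2V(b)\le(1+\varepsilon)V(b).$$
Each register has $O(\log(2\tau b/\varepsilon))$ bits. Some fixed value of the seed has distortion no larger than the average. ∎

### A.5 Proof of Theorem 2

*Existence of $\sigma_s$.* The function $I_s$ is continuous and tends to $0$ as $\sigma\to\infty$. If it is not identically zero, take the first $t\in W_s$ at which some coordinate of $y_t$ is outside $\mathcal U_{s,t}$. For this $t$, the matrix $\Pi_{s,t}=\operatorname{Cov}(y_t\mid u_{s:t})$ is nonzero and independent of $\sigma$. Hence $I_s\to\infty$ as $\sigma\to0$.

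*Lower bound.* Fix the seed and a node with $\sigma=\sigma_s>0$. Let $\hat y^\mu_t$ be the output when the machine is started at time $s$ with memory $\mu$. It is a function of $u_{s:t}$. With $\phi_\sigma$ the density of $N(0,\sigma I)$, put
$$Q:=2^{-b}\sum_\mu\prod_{t\in W_s}\phi_\sigma(z_t-\hat y_t^\mu).$$
Integrating out the $z_t$ from last to first shows that $Q$ is a product of conditional densities of $z_t$ given $(u_{s:t},z_{s:t-1})$. Apply Gibbs' inequality, and then keep only the term $\mu=\mu_s$. With entropies in nats,
$$\begin{aligned}\sum_{t\in W_s}h(z_t\mid u_{s:t},z_{s:t-1})&\le-\mathbb E\ln Q\\&\le b\ln2+\sum_{t\in W_s}\Big[h(\sqrt\sigma\,n_t)+\frac{\mathbb E\|y_t-\hat y_t\|^2}{2\sigma}\Big].\end{aligned}$$
The left side exceeds $\sum_t h(\sqrt\sigma\,n_t)$ by $I_s(\sigma)\ln2=2b\ln2$. Thus
$$\sum_{t\in W_s}\mathbb E\|y_t-\hat y_t\|^2\ge2b\sigma_s\ln2\ge b\sigma_s .$$
Each time lies in at most $L$ windows. Summing over $s$ gives the bound.

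*Upper bound.* If $\sigma_s=0$, take $K_{s,t}=\operatorname{dist}(\cdot,\mathcal U_{s,t})^2$. Then $K_{s,t}(y_t)=0$ and the left side of (4) vanishes. Otherwise take
$$K_{s,t}(f):=\operatorname{Var}(f\mid u_{s:t},z_{s:t}),$$
with noise variance $\sigma_s$. By Gaussian conditioning, the term of (4) at time $t$ equals, in nats,
$$2I(u;z_t\mid u_{s:t},z_{s:t-1})=\ln\det(I+\Pi_{s,t}/\sigma_s).$$
The family is therefore $(4b\ln2)$-admissible.

If $\lambda_i$ are the eigenvalues of $\Pi_{s,t}$, then
$$K_{s,t}(y_t)=\sum_i\frac{\sigma_s\lambda_i}{\sigma_s+\lambda_i}\le\sigma_s\ln\det(I+\Pi_{s,t}/\sigma_s).$$
Hence $\sum_{t\in W_s}K_{s,t}(y_t)\le4b\sigma_s\ln2$.

Apply Propositions 1, 2(ii) and 3 with $\gamma=1/(8L)$ and $\eta=1/5$, and fix the seed. Both realizations have the stated size, and their distortion is at most $(\sqrt6+\frac15)^2(4\ln2)E(b)\le20E(b)$. ∎

### A.6 Proofs of the corollaries

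*Corollary 1.* If $D=0$, then (8) and stationarity imply that $y_t$ is a linear function of $u_t$, and no memory is needed.

Otherwise choose a root $s\ge\tau$ such that the machine's average error on $[s,s+\tau)$ is at most $(1+\varepsilon/3)D$. Apply the constructions of A.4 to the forms of this machine, with $T=s+\tau$ and accuracy $\varepsilon/3$. Keep only node $s$ and its descendants, and fix the seed for their window. They read only $u_{s-\tau:s+\tau-1}$.

Repeat these registers with period $\tau$. By stationarity, every period after the first has average error at most $(1+\varepsilon/3)^2D\le(1+\varepsilon)D$. The register count is unchanged. A counter of $\log_2\tau$ bits makes the finite-state machine time-invariant. ∎

*Corollary 2.* The distortion of a linear model is a positive linear functional of the input second-moment matrix. Under $\Sigma$ it is therefore at most $(1+\varepsilon)D^*_{N(0,\widehat\Sigma)}(b)/(1-\eta)$.

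It remains to show that $D^*_{N(0,\widehat\Sigma)}(b)\le(1+\eta)D^*_{N(0,\Sigma)}(b)$. Given an input with law $N(0,\widehat\Sigma)$, add Gaussian noise from the seed with covariance $(1+\eta)\Sigma-\widehat\Sigma$. Divide by $\sqrt{1+\eta}$ and run a machine for $N(0,\Sigma)$. Undo the scaling and subtract the system's response to the added noise, which the seed determines. ∎

### A.7 Proof of Proposition 4

*The program.* Let $S_s:=\sum_{i<s}u_i$. Consider the real-valued memory $\mu_s=S_s+n$, where $n$ is an independent centered Gaussian of variance $\tau/1023$. It satisfies $\mu_{s+1}=\mu_s+u_s$ and $I(\mu_s;u)\le5$ bits. The argument of A.4(i), with no seed, shows that its forms are feasible. Hence $V(5)\le\tau/1023$.

*The machines.* Take a $b$-bit machine with distortion at most $2V(5)\le\tau/256$. Fixing a suitable seed, we may assume it is deterministic. Put $X_s:=\mathbb E[S_s\mid\mu_s]$ and $d_s:=\mathbb E(S_s-X_s)^2$. The error at time $s$ is at least $d_s$.

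Since $\mu_s$ is a function of $(\mu_{s-k},u_{s-k:s-1})$, orthogonality of conditional expectations gives
$$\mathbb E\big(X_{s-k}+S_s-S_{s-k}-X_s\big)^2=d_s-d_{s-k}.$$
Thus $d_s$ is nondecreasing, and $d_{\tau/2}\le\tau/128$. For $k\le\tau/4$, the average of $d_s-d_{s-k}$ over $\tau/4<s\le\tau/2$ is at most $k/32$.

Take $k=16^j\le\tau/4$ with $j\ge1$. The sum of the inputs in $[s-k,s-k/16)$ has variance $15k/16$. The variable $X_s-X_{s-k}$ estimates it with mean-square error at most $k/8+2(d_s-d_{s-k})$, whose average over $s$ is at most $3k/16$. By the Gaussian rate–distortion bound and Jensen's inequality,
$$I\big(\mu_s;\,u_{s-k:s-k/16-1}\mid u_{0:s-k-1}\big)$$
has average at least $\frac12\log_25>1$. For each $s$, these terms sum over $j$ to at most $b$ by the chain rule. Therefore $b\ge\lfloor\log_{16}(\tau/4)\rfloor$. ∎
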